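# MIXING DENSITY ESTIMATION STRATEGIES BY FOLLOWING ONE WEIGHT

Claude

*Autonomous unpublished manuscript*

Short proofs are given of the theorems of Yang (2000) on combining countably many density estimation strategies under Kullback–Leibler and squared $L_2$ losses. Each proof follows the expected logarithm of a single mixing weight through a single observation. The Kullback–Leibler theorem is obtained at full strength from one identity. That argument shortens the original, but it is a form of one known in sequential prediction and is not claimed to be simpler than the latter. The substantive simplification is for squared $L_2$ loss, where a linear weight update reduces the proof to a mean and a variance and gives a stronger bound than the original.

## 1. Introduction

A list of density estimation procedures can be merged into one that does nearly as well as the best of them. Yang (2000) proved this for an arbitrary countable list. Under Kullback–Leibler (K-L) loss, his Theorem 1 shows that competing with a strategy of prior weight $\pi_j$ costs at most $\log(1/\pi_j)$ in cumulative risk. His Theorem 2 is a counterpart under squared $L_2$ loss. Catoni (1997) independently obtained a similar K-L bound, and the averaging that turns a cumulative bound into an individual one goes back to Barron (1987).

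Yang's K-L proof, reproduced in Lecué (2006), builds a joint density from each strategy, mixes these densities and applies the chain rule twice. His $L_2$ proof reduces to the K-L case. It randomizes the sample, projects the estimators, compares the two losses in both directions and then removes the randomization. Juditsky, Rigollet and Tsybakov (2008) treat both losses, with leading constant one, for finitely many fixed densities. Their $L_2$ result rests on a general theorem on exponential weights, which requires a concave majorant for an exponential moment of the loss differences. For $L_2$ bounds with prior weights, see Dalalyan and Tsybakov (2012) and Bellec (2017).

The ideas used here come from prediction with expert advice. Measuring progress by a relative entropy to the weight vector, here just the logarithm of one weight, is standard [see Freund, Schapire, Singer and Warmuth (1997) and Kivinen and Warmuth (1999)]. The linear update and its analysis through $\log(1+u)\ge u-u^2$ are the Prod method of Cesa-Bianchi, Mansour and Stoltz (2007), in the mass-preserving form of Gaillard, Stoltz and van Erven (2014). Orseau, Lattimore and Legg (2017) note that Bayes' rule is such an update. Absorbing a second-order term into the curvature of the loss is also a known device; see Wintenberger (2017).

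The aim of this note was a proof simpler than all existing ones, and it is only partly met.

- **For the K-L theorem, the note falls short of that aim.** The proof needs no joint densities or chain rule, and it covers infinite risks and vanishing denominators. But it is the known weight argument taken in expectation, and any gain over that argument is in bookkeeping.
- **For the $L_2$ theorem, the proof is simpler than any I know.** It needs no reduction to K-L loss, exponential moment, concave majorant or renormalization of weights. The contribution is this short argument, since bounds of the same form are already known.

### 1.1. Notation

The observations $X_1,X_2,\ldots$ are i.i.d. with density $f$ relative to a $\sigma$-finite measure $\mu$, and $X^i=(X_1,\ldots,X_i)$. Integrals and the $L_2$ norm $\|\cdot\|$ refer to $\mu$. With $\log(1/0)=\infty$, put
$$D(f\,\|\,p)=\int_{\{f>0\}} f\log(f/p)\in[0,\infty].$$
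The negative part of the integrand is at most $p$, so it is always integrable.

A strategy $\delta$ is a sequence of jointly measurable estimators $\hat f_{\delta,i}(x;X^i)$, $i\ge0$. They are probability densities in $x$ unless stated otherwise. The individual and average cumulative K-L risks are
$$R(f;n;\delta)=ED(f\,\|\,\hat f_{\delta,n}),\qquad R_{\rm seq}(f;n;\delta)=\frac1{n+1}\sum_{i=0}^nR(f;i;\delta).$$
The same quantities for the loss $\|f-\hat f\|^2$ are written $r$ and $r_{\rm seq}$.

Section 2 states the bounds for combined strategies. Sections 3 and 4 treat function classes and dependent data. All proofs are in Section 5, and none uses a result from the papers cited.

## 2. Adaptation over a list of strategies

Fix a finite or countable list of strategies $\delta_j$, with estimators $\hat f_{j,i}$, and positive numbers $\pi_j$ summing to one.

### 2.1. The K-L risk

Start from $w_{j,0}=\pi_j$ and set
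$$q_i=\sum_jw_{j,i}\hat f_{j,i},\qquad w_{j,i+1}=w_{j,i}\,\frac{\hat f_{j,i}(X_{i+1})}{q_i(X_{i+1})}.\tag{1}$$
If the denominator is $0$ or $\infty$, leave the weights unchanged. They then always form a probability vector.

Unrolling (1) makes $w_{j,i}$ proportional to $\pi_j\prod_{l<i}\hat f_{j,l}(X_{l+1})$, so $q_i$ is Yang's estimator wherever his ratios are defined. Let $\delta^*_{\rm seq}$ be the strategy producing $q_n$, and let $\delta^*$ produce $(n+1)^{-1}\sum_{i=0}^nq_i$.

**THEOREM 1** [Yang (2000), Theorem 1]. *For every density $f$ and every $n\ge0$,*
$$R(f;n;\delta^*)\le R_{\rm seq}(f;n;\delta^*_{\rm seq})\le\inf_j\left(\frac1{n+1}\log\frac1{\pi_j}+R_{\rm seq}(f;n;\delta_j)\right).\tag{2}$$

### 2.2. The squared $L_2$ risk

Assume $f\le A$ for a known constant $A$, and truncate the estimators to $p_{j,i}=\min(\hat f_{j,i},A)$. Start again from $w_{j,0}=\pi_j$, and replace (1) by
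$$q_i=\sum_jw_{j,i}p_{j,i},\qquad w_{j,i+1}=w_{j,i}\bigl(1+u_{j,i}(X_{i+1})\bigr),\tag{3}$$
where
$$h_{j,i}=p_{j,i}-q_i,\qquad u_{j,i}(x)=\frac1{6A}\left(h_{j,i}(x)-\int h_{j,i}\,q_i\right).$$
A strategy thus gains weight when $h_{j,i}(X_{i+1})$ is larger than the current mixture predicts. Let $\Delta^*_{\rm seq}$ produce this $q_n$, and let $\Delta^*$ produce $(n+1)^{-1}\sum_{i=0}^nq_i$.

**THEOREM 2.** *For every density $f\le A$ and every $n\ge0$,*
$$r(f;n;\Delta^*)\le r_{\rm seq}(f;n;\Delta^*_{\rm seq})\le\inf_j\left(\frac{12A}{n+1}\log\frac1{\pi_j}+r_{\rm seq}(f;n;\delta_j)\right).\tag{4}$$

**REMARKS.** (i) Because of the truncation, an output $q$ may have integral less than one. If $\mu$ is a probability measure, as Yang assumes for this loss, adding the constant $c=1-\int q$ makes $q$ a density and lowers $\|f-q\|^2$ by $c^2$.

(ii) Yang's bound multiplies the risks of the $\delta_j$ by a constant depending on $A$, and it evaluates them at $(f+1)/2$. In (4) the multiplier is one and the risks are evaluated at $f$. His exact statement is recovered as follows, by the randomization device from his proof.

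**COROLLARY 1** [Yang (2000), Theorem 2]. *If $\mu$ is a probability measure, there is a strategy $\Delta'$ such that, for every density $f\le A$ and every $n\ge0$, with $g=(f+1)/2$,*
$$r(f;n;\Delta')\le48A\,\inf_j\left(\frac1{n+1}\log\frac1{\pi_j}+r_{\rm seq}(g;n;\delta_j)\right).$$

## 3. Adaptation over function classes

Let $\mathscr F_1,\mathscr F_2,\ldots$ be classes of densities, and let $M_{j,n}$ be the minimax risk over $\mathscr F_j$ with $n$ observations. Call $\mathscr F_j$ *regular* if these risks are positive and finite and, for some constant $c_j$,
$$\sum_{i=0}^nM_{j,i}\le c_j(n+1)M_{j,n}\qquad\text{for all }n\ge0.$$
This is the property of a regular nonparametric rate that Yang uses.

**THEOREM 3.** *Suppose every class is regular for the loss considered. One strategy has maximum risk $O(M_{j,n})$ over $\mathscr F_j$ for every $j$ in each of the following cases:*

1. *The loss is the K-L loss.*
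2. *The loss is squared $L_2$, $\mu$ is a probability measure, and all densities in all classes are bounded by $A$.*

This is Yang's Theorem 3, without the convexity or lower bound that he requires in the second case.

## 4. Prediction with dependent data

Now let the process be arbitrary, with $X_{i+1}$ having conditional density $f_i$ given $X^i$. Define the cumulative risks by comparing the $i$th estimator with $f_i$.

**PROPOSITION 1.** *The second inequality of (2) remains valid. If $f_i\le A$ for all $i$, so does the second inequality of (4).*

The first assertion is Yang's Proposition 1.

## 5. Proofs of the results

**PROOF OF THEOREM 1.** Fix $j$ and put $H_i=E\log(1/w_{j,i})\in[0,\infty]$. Almost surely $q_i(X_{i+1})$ is finite, and then
$$w_{j,i+1}\,q_i(X_{i+1})=w_{j,i}\,\hat f_{j,i}(X_{i+1}),$$
both sides being zero if $q_i(X_{i+1})=0$. Divide by $f(X_{i+1})$, apply $-\log$ and take expectations. All four terms have integrable negative parts, and $X_{i+1}$ has density $f$ given $X^i$, so
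$$H_{i+1}+ED(f\,\|\,q_i)=H_i+ED(f\,\|\,\hat f_{j,i}).$$
By induction, which involves no subtraction and so allows infinite values,
$$H_{n+1}+\sum_{i=0}^nED(f\,\|\,q_i)=\log\frac1{\pi_j}+\sum_{i=0}^nED(f\,\|\,\hat f_{j,i}).$$
Dropping $H_{n+1}\ge0$ gives the second inequality of (2). The first is the convexity of $-\log$. $\square$

**PROOF OF THEOREM 2.** If $(w_{j,i})_j$ is a probability vector, then $0\le q_i\le A$ and $\int q_i\le1$. Hence $|u_{j,i}|\le1/3$. Also $\sum_jw_{j,i}h_{j,i}=0$, and so $\sum_jw_{j,i}u_{j,i}=0$. Therefore (3) keeps the weights positive with sum one.

Fix $j$ and $i$, condition on $X^i$ and drop the subscripts. The variable $6A\,u(X_{i+1})$ has mean $m=\int h(f-q)$ and variance at most $\int fh^2\le A\|h\|^2$. Since $(f-q)^2\le A(f+q)$, the Cauchy–Schwarz inequality gives $m^2\le2A\|h\|^2$. Thus
$$\int fu=\frac m{6A},\qquad\int fu^2\le\frac{3A\|h\|^2}{36A^2}=\frac{\|h\|^2}{12A}.$$
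For $t>-1/2$ we have $\log(1+t)\ge t-t^2$, because the difference vanishes at $0$ and has derivative $t(1+2t)/(1+t)$. Consequently
$$12A\int f\log(1+u)\ \ge\ 2m-\|h\|^2\ =\ \|f-q\|^2-\|f-p\|^2.$$
Put $H_i=E\log(1/w_{j,i})$, which is finite because $w_{j,i}\ge(2/3)^i\pi_j$. Taking expectations gives
$$12A\,H_{i+1}+E\|f-q_i\|^2\le12A\,H_i+E\|f-p_{j,i}\|^2.$$
Sum over $0\le i\le n$, and use $H_0=\log(1/\pi_j)$, $H_{n+1}\ge0$ and $|f-p_{j,i}|\le|f-\hat f_{j,i}|$. This gives the second inequality of (4). The first is the convexity of the squared norm. $\square$

**PROOF OF COROLLARY 1.** Here $A\ge1$, so $g\le A$. Replace each $X_i$, independently and with probability $1/2$, by a fresh draw from $\mu$. The new sample is i.i.d. with density $g$. Let $\hat g$ be the output of $\Delta^*$ on this sample. Since $\|f-(2\hat g-1)\|^2=4\|g-\hat g\|^2$, Theorem 2 gives the stated bound for $2\hat g-1$.

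To obtain a nonrandomized density, average over the auxiliary draws and project onto the closed convex set of probability densities in $L_2$. The first step does not increase the risk, by Jensen's inequality. Neither does the second, because the set contains $f$. $\square$

**PROOF OF THEOREM 3.** Choose $\delta_j$ with maximum risk at most $2M_{j,i}$ over $\mathscr F_j$ at each sample size $i$. Combine these strategies by Theorem 1 in the first case, and by Theorem 2 and Remark (i) in the second. With $\beta=1$ or $\beta=12A$, respectively, the maximum risk over $\mathscr F_j$ is at most
$$\frac{\beta\log(1/\pi_j)+2\sum_{i=0}^nM_{j,i}}{n+1}\le\left(\frac{\beta\log(1/\pi_j)}{M_{j,0}}+2\right)c_jM_{j,n}.\qquad\square$$

**PROOF OF PROPOSITION 1.** Step $i$ in the proofs of Theorems 1 and 2 uses $f$ only as the conditional density of $X_{i+1}$ given $X^i$, bounded by $A$ in the second proof. Replace it by $f_i$ in that step and sum as before. $\square$
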